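# Learning from Similarity-Confidence Data without a Class-Prior Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-confidence (Sconf) learning trains a binary classifier from pairs annotated with the probability that the two labels agree. The estimation error bound of Cao et al. is proportional to $1/|\gamma|$, where $\gamma=\pi_+-\pi_-$, and their estimator is undefined for balanced classes. We determine how far this can be improved. An unbiased risk estimator exists exactly when the law of the class posterior is not symmetric about $1/2$, whether or not $\gamma=0$. For every such law we find the exact leading constant of the minimax excess risk on a class of VC dimension $d$. When the law is unknown but its third moment about $1/2$ is bounded away from zero, the sample complexity is $\Theta(d/\varepsilon^2+\gamma^{-2}\ln(1/\varepsilon))$. The original estimator needs order $d/(\gamma^2\varepsilon^2)$ pairs. The gain is specific to confidences: it is impossible with hard similarity labels and, for continuous posterior laws, with any fixed number of votes per pair.

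## 1 Introduction

Cao et al. [1] showed that the classification risk can be estimated without bias from $n$ unlabeled pairs and their similarity confidences. On a class of VC dimension $d$, their method has excess risk of order $\sqrt{d/n}/|\gamma|$. They call the rate optimal on account of its dependence on $n$. However, hard similarity labels give the same order [3], so the bound does not show that a confidence is worth more than a label.

The reason is that their estimator is *linear* in the confidence. It remains unbiased when each confidence is replaced by a coin flip with that mean. We study nonlinear functions of the confidence, which have no counterpart for hard labels.

The centred confidence is a product of two centred posteriors, so the signed power functions diagonalize the problem. The gap $\gamma$ is one value of an analytic function $F$, a Mellin transform of the posterior law. By integrating over a circle, we replace this value with the geometric mean of $|F|$ on the circle. That mean is never smaller than $|\gamma|$, and it vanishes only for symmetric laws.

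We prove the following results.

- **Two obstructions (Section 4).** With balanced classes, no learner beats order $(d/n)^{1/4}$ if the posterior law is symmetric. The same holds if confidences are averages of $k$ votes and the posterior takes more than $k$ values.
- **Unbiased estimators at any class prior (Section 5).** Every asymmetric posterior law admits an explicit unbiased estimator with bounded weights. The weights can be learned from Sconf data and one bit of side information.
- **Matching lower bounds (Section 6).** The minimum-variance weight is asymptotically minimax, including the constant. For an unknown skewed law, the cost of a small gap is additive, and we find its order.

## 2 Related Work

Unbiased risk estimators from hard similarity labels appear in [2, 3]. Like the estimator of [1], they divide by $\gamma$. Later treatments of Sconf data keep the assumption $\gamma\ne0$ [5, 6]. Tate et al. [7] handle balanced classes by collecting a second annotation, the confidence difference. The closest guarantee that needs neither a gap nor a second annotation is due to Bao et al. [4], who learn the decision boundary up to a global flip at rate $n^{-1/4}$. We obtain $n^{-1/2}$ from confidences and show that hard labels cannot.

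The closest technique is that of Belomestny and Goldenshluger [8]. They use Mellin inversion to estimate a density under multiplicative noise of *known* law, and show that the density is identifiable exactly when the noise is asymmetric. Here the other member of the pair acts as the noise, and its law must be recovered from the square of its transform.

Several ingredients are borrowed. Flattening a modulus with an outer function is Szegő's idea, and Lemma 4 is a Cartan-type estimate; see [9] for the function theory. The duality in Lemma 5 is standard in semiparametric statistics [10]. The constant $c_0$ of Section 6 is the one found for supervised learning by Kontorovich and Pinelis [11]. Our lower bounds use the information argument of [12], and hide randomness in a fine partition in the spirit of [13].

## 3 Preliminaries

Proofs are in the appendices. The letters $c,C$ denote positive universal constants. We assume that minimizers exist and suprema are measurable.

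### 3.1 Classification Problem and Posterior Law

Let $f(x)=2p(y=+1\mid x)-1$ and $U=f(x)$. The law $\nu$ of $U$ is the **posterior law**. Its mean is $\gamma$. We call $\nu$ *symmetric* if $U$ and $-U$ have the same law, and we exclude the trivial case $U=0$ almost surely. Let $\mathcal P(\nu)$ be the set of all distributions of $(x,y)$ with posterior law $\nu$.

The risk is
$$R(g)=\mathbb E\Big[\tfrac{1+U}2\,\ell(g(x),+1)+\tfrac{1-U}2\,\ell(g(x),-1)\Big].$$
As in [1], the loss takes values in $[0,C_\ell]$ and is $L_\ell$-Lipschitz on the range of the model $\mathcal G$. We write $g^*$ for a risk minimizer in $\mathcal G$ and $\mathfrak R_n(\mathcal G)$ for the Rademacher complexity. For $\pm1$-valued classifiers, the 0-1 loss is the case $\ell(t,y)=(1-ty)/2$.

Lower bounds concern the 0-1 loss and the following class. Cut $[0,1)$ into $2d$ intervals indexed by $(j,v)\in[d]\times\{\pm1\}$, and set
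$$\mathcal H_d=\{h_\sigma(x)=\sigma_{j(x)}v(x):\sigma\in\{\pm1\}^d\}.$$
Its VC dimension is $d$. Let $\mathfrak M_n(\nu,d)$ be the minimax expected excess risk over $\mathcal P(\nu)$, among learners that know $\nu$, see $n$ pairs and output $\hat h\in\mathcal H_d$. Let $\mathfrak M_n^\pm\le\mathfrak M_n$ be the same quantity when only the better of $\hat h$ and $-\hat h$ is scored. When $\gamma=0$, our lower bounds on these quantities also hold for outputs outside $\mathcal H_d$.

### 3.2 Similarity-Confidence Data and Weights

The data are $(x_i,x_i',s_i)_{i\le n}$, where all points are i.i.d. and $s_i=p(y_i=y_i'\mid x_i,x_i')$. Put $z_i=2s_i-1$. Independence gives $z_i=f(x_i)f(x_i')$, so $z_i$ is distributed as $Z=UU'$.

For a **weight** $\varphi:[-1,1]\to\mathbb R$, define
$$\hat R_\varphi(g)=\frac1{2n}\sum_{i=1}^n\ \sum_{x\in(x_i,x_i')}\Big[\tfrac{1+\varphi(z_i)}2\,\ell(g(x),+1)+\tfrac{1-\varphi(z_i)}2\,\ell(g(x),-1)\Big],$$
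and let $\hat g_\varphi$ minimize it. The estimator of [1] is the case $\varphi(z)=z/\gamma$. Conditioning on $x$ gives the following identity.

**Lemma 1.** *Let $K\varphi(u)=\mathbb E\,\varphi(uU')$. Then*
$$\mathbb E\hat R_\varphi(g)-R(g)=\tfrac12\,\mathbb E\big[(K\varphi(U)-U)\big(\ell(g(x),+1)-\ell(g(x),-1)\big)\big].$$

We call $\varphi$ **unbiased** if $K\varphi(U)=U$ almost surely, and set
$$V(\nu)=\inf\{\mathbb E\varphi(Z)^2:\varphi\text{ unbiased}\}.$$
If finite, the infimum is attained, because the constraint defines a closed affine subspace of $L^2$.

## 4 Failure of Learning Faster with Symmetry or Finitely Many Votes

We first identify when no improvement is possible. Measure asymmetry by
$$\alpha=\big\|\mathbb E[\operatorname{sign}U\mid |U|]\big\|_2,$$
which is zero exactly for symmetric laws. Following the crowdsourcing example of [1], the *$k$-vote model* replaces each $s_i$ by the average of $k$ independent Bernoulli$(s_i)$ votes. Hard similarity labels are the case $k=1$. Let $\lambda_k$ be the least eigenvalue of $(\mathbb EU^{i+j})_{0\le i,j\le k}$. It is positive when the support of $\nu$ has more than $k$ points.

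**Theorem 1.** *Let $d\ge8$.*

*(a) With exact confidences,*
$$\mathfrak M_n^\pm(\nu,d)\ge\frac{\mathbb E|U|}{56}\min\Big\{1,\Big(\frac dn\Big)^{1/4},\frac1\alpha\sqrt{\frac dn}\Big\}.$$
*(b) In the $k$-vote model,*
$$\mathfrak M_n^\pm(\nu,d)\ge\frac{\lambda_k}{56\sqrt{k+1}}\min\Big\{1,\Big(\frac dn\Big)^{1/4},\frac1{|\gamma|}\sqrt{\frac dn}\Big\}.$$

Thus, for fixed $k$ and $\lambda_k$ bounded below, the order $\sqrt{d/n}/|\gamma|$ is optimal in the $k$-vote model once $n\ge d/\gamma^4$. For exact confidences the obstruction involves $\alpha$, which can be large even when $\gamma=0$. We next exploit this difference.

## 5 Learning from Similarity Confidence at Any Class Prior

### 5.1 Unbiased Risk Estimator

For complex $w$ with $|w|<1$, define
$$\psi_w(z)=\operatorname{sign}(z)\,|z|^{(1+w)/(1-w)},\qquad F(w)=\mathbb E\psi_w(U),$$
with $\psi_w(0)=0$. Both are analytic in $w$ and bounded by one in modulus. Moreover,
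$$\psi_0(z)=z,\qquad K\psi_w=F(w)\psi_w,\qquad \mathbb E\psi_w(Z)=F(w)^2.\tag{1}$$
In particular, $F(0)=\gamma$ and $F(1/2)=\mathbb EU^3$.

Let $\operatorname{av}_r$ denote the average over the circle $|w|=r$. For a smooth, nowhere vanishing function $\Psi$ on this circle, put $G(\Psi)=\exp\operatorname{av}_r\ln|\Psi|$. Let $A_\Psi$ be the exponential of the Schwarz integral of $\ln(|\Psi|/G(\Psi))$. It is analytic inside the circle and continuous up to it. It satisfies $A_\Psi(0)=1$, and $|A_\Psi|=|\Psi|/G(\Psi)$ on the circle. Define
$$\varphi_\Psi(z)=\operatorname{Re}\operatorname{av}_r\Big[\psi_w(z)\frac{A_\Psi(w)}{\Psi(w)}\Big].\tag{2}$$

**Lemma 2.** *For all $z,u\in[-1,1]$,*
$$|\varphi_\Psi(z)|\le\frac1{G(\Psi)},\qquad |K\varphi_\Psi(u)-u|\le\frac{\operatorname{av}_r|F-\Psi|}{G(\Psi)}.$$

The choice $\Psi=F$ leads to the **effective gap** $\Gamma_r=\exp\operatorname{av}_r\ln|F|$. It is nondecreasing in $r$, and we put $\Gamma=\lim_{r\uparrow1}\Gamma_r$.

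**Theorem 2.** *(a) If $\nu$ is symmetric, no estimator computed from Sconf data is unbiased for the 0-1 risk of every classifier throughout $\mathcal P(\nu)$.*

*(b) If $\nu$ is asymmetric, then for all but countably many $r\in(0,1)$ the weight $\varphi_F$ is defined, unbiased and bounded by $1/\Gamma_r$. Hence $V(\nu)\le\Gamma^{-2}<\infty$. Moreover,*
$$\Gamma_r\ge|F(w)|^{(r+|w|)/(r-|w|)}\qquad(|w|<r).\tag{3}$$
*In particular, $\Gamma\ge\max\{|\gamma|,|\mathbb EU^3|^3\}$.*

When $\gamma\ne0$, Jensen's formula gives $\Gamma=|\gamma|/\prod_i|w_i|$, where $w_i$ are the zeros of $F$. Each zero therefore improves on the original gap. By (1), it supplies a control variate $\psi_{w_i}(z)$ whose conditional mean given either point is zero.

### 5.2 Estimation Error Bound

**Theorem 3.** *(a) If $|\varphi|\le B$ with $B\ge1$, and $|K\varphi(U)-U|\le\eta$ almost surely, then*
$$\mathbb ER(\hat g_\varphi)-R(g^*)\le2BL_\ell\mathfrak R_n(\mathcal G)+C_\ell\eta.$$
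*(b) If $\nu$ is asymmetric, the minimum-variance weight has expected 0-1 excess risk at most $C\sqrt{V(\nu)d/n}$ on every class of VC dimension $d$.*

With $\varphi=\varphi_F$, part (a) replaces $|\gamma|$ by $\Gamma_r$ in the Rademacher term of [1, Theorem 4], for the same losses and models.

### 5.3 Weight Estimation from Similarity Confidence

The weight $\varphi_F$ depends on $\nu$. Flipping all labels leaves the data unchanged, so any learner needs one bit of side information. Suppose it is told the sign of $F(w_0)\ne0$ for one given $w_0\in[0,1/2]$. For $w_0=0$ this says which class is larger, as assumed in [1]. For balanced classes one can use $w_0=1/2$, that is, the sign of $\mathbb EU^3$.

Given $2n$ pairs, proceed as follows.

1. From the first $n$ confidences, form $\hat T(w)=n^{-1}\sum_i\psi_w(z_i)$.
2. Choose $r\in[2/3,3/4]$ to maximize $\min_{|w|=r}|\hat T(w)|$.
3. On this circle, take the continuous square root $\hat F$ of $\hat T$ for which $\operatorname{Re}\operatorname{av}_r[\hat F(w)\,w/(w-w_0)]$ has the given sign.
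4. Output the minimizer $\hat g$ of $\hat R_{\varphi_{\hat F}}$ on the other $n$ pairs.

If a step is undefined, output any element of $\mathcal G$. The first three steps involve neither the features nor the model. The last is a single run of weighted empirical risk minimization.

**Theorem 4.** *Let $\kappa=\max_{|w|\le1/2}|F(w)|\ge\max\{|\gamma|,|\mathbb EU^3|\}$. Then $\Gamma_{2/3}\ge\max\{|\gamma|,\kappa^7\}$, and*
$$\mathbb ER(\hat g)-R(g^*)\le\frac1{\Gamma_{2/3}}\Big(3L_\ell\mathfrak R_n(\mathcal G)+\frac{10\,C_\ell}{\kappa^{C}\sqrt n}\Big)+CC_\ell\exp\big(-c\,\kappa^{C}F(w_0)^2n\big).$$

Only the first term depends on the complexity of the model. If $|\mathbb EU^3|$ is bounded below, the first two terms stay bounded as $\gamma\to0$. With $w_0=1/2$, the whole bound is then free of $\gamma$.

## 6 The Limit of Improvement

### 6.1 Exact Minimax Constant

Let $\Phi$ be the standard normal distribution function and $c_0=\max_{t>0}t\Phi(-t)=0.16997\ldots$. Let $\mathfrak E_n(\varphi)$ be the worst expected excess risk of $\hat g_\varphi$ on $\mathcal H_d$ over $\mathcal P(\nu)$.

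**Theorem 5.** *Let $\nu$ be asymmetric.*

*(a) For every $d\ge1$,*
$$\liminf_{n\to\infty}\sqrt{n/d}\;\mathfrak M_n(\nu,d)\ge c_0\sqrt{V(\nu)/2}.$$
*(b) For every square-integrable unbiased weight $\varphi$, there are $\delta_d\to0$ such that all limit points of $\sqrt{n/d}\,\mathfrak E_n(\varphi)$, as $n\to\infty$, lie in*
$$\Big[c_0\sqrt{\mathbb E\varphi(Z)^2/2},\ \ (1+\delta_d)\,c_0\sqrt{\mathbb E\varphi(Z)^2/2}\Big].$$

*Consequently $\mathfrak M_n(\nu,d)\sim c_0\sqrt{V(\nu)d/(2n)}$ as first $n\to\infty$ and then $d\to\infty$.*

The weight of [1] has second moment $(\mathbb EU^2)^2/\gamma^2$. In this limit, its sample size can therefore be divided by
$$\frac{(\mathbb EU^2)^2}{\gamma^2\,V(\nu)}\tag{4}$$
and by no larger factor. The lower bound covers every learner with output in $\mathcal H_d$, including those that use risk correction.

### 6.2 Sample Complexity for an Unknown Posterior Law

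Let $\mathcal P_\gamma$ consist of all distributions with $\pi_+-\pi_-=\gamma$ and $|\mathbb EU^3|\ge1/8$. The learner knows $\gamma$ but not $\nu$.

**Theorem 6.** *Let $0<\gamma\le1/6$, $d\ge8$ and $0<\varepsilon\le1/200$. The number of pairs needed for expected 0-1 excess risk $\varepsilon$ throughout $\mathcal P_\gamma$ is*
$$\Theta\Big(\frac d{\varepsilon^2}+\frac{\ln(1/\varepsilon)}{\gamma^2}\Big).$$
*The upper bound holds for every class of VC dimension $d$, and the lower bound holds for $\mathcal H_d$.*

The first term is the fully supervised sample complexity. The second pays for deciding which side of the boundary is positive. On the same family and for small $\varepsilon$, the unbiased estimator of [1] needs $\Omega(d/(\gamma^2\varepsilon^2))$ pairs by Theorem 5(b). Hard labels need $\Omega(d\min\{\gamma^{-2}\varepsilon^{-2},\varepsilon^{-4}\})$ pairs, by Theorem 1(b) applied to Example 1 below.

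## 7 Examples

**Example 1 (two values).** Let $U=1$ with probability $(1+2\gamma)/3$ and $U=-1/2$ otherwise. Then $Z$ determines $U+U'$, and $\varphi(Z)=U+U'-\gamma$ is unbiased. It has minimum variance, because a difference of unbiased weights is orthogonal to every function of $U$ alone or of $U'$ alone. Hence $V=1+\gamma-\gamma^2$, and (4) equals
$$\frac{(1+\gamma)^2}{4\gamma^2(1+\gamma-\gamma^2)}.$$
At $\pi_+=0.51$ this is about $638$.

**Example 2 (continuous and balanced).** Let $T$ be uniform on $[0,1]$. Put $U=\sqrt T$ with probability $3/7$ and $U=-T$ otherwise. Then $\gamma=0$ and $\mathbb E[U\ln|U|]=1/21$. Since
$$\mathbb E[uU'\ln|uU'|]=\gamma\,u\ln|u|+u\,\mathbb E[U\ln|U|],$$
the weight $21z\ln|z|$ is unbiased. Exact confidences give the rate $n^{-1/2}$, while every fixed number of votes gives at best $n^{-1/4}$.

**Example 3 (Gaussians).** Take Setup B of [1], with covariances $3I$ and $2I$, and change the prior to $1/2$. The log-likelihood ratio is $\|x\|^2/12$ plus an affine function. It is bounded below and unbounded above, so $\nu$ is asymmetric and Theorem 2(b) applies.

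## 8 Conclusion

Asymmetry of the posterior law determines whether Sconf data admit an unbiased risk estimator, and $V(\nu)$ determines the best leading constant. For skewed posteriors, a small class-prior gap has only an additive cost.

Attaining $V(\nu)$ exactly uses knowledge of $\nu$, and we do not know whether this is necessary. The universal constants in Theorem 4 are large, and we have not tested the method experimentally. By Theorem 1(b), its advantage depends on precise confidences.

## Appendix A. A Family of Hard Distributions

Fix a measurable $a:[-1,1]\to[-1,1]$ with $\theta=\mathbb E[Ua(U)]\ge0$. For $\sigma\in\{\pm1\}^d$, define a law $Q_\sigma$ of $(j,v,U)$ as follows. Draw $j$ uniformly and $U\sim\nu$ independently, and then draw $v$ with probability $(1+\sigma_jv\,a(U))/2$.

Let $W$ be the annotation of a pair: either $Z$ or the number of positive votes. In the *reduced experiment*, $\sigma$ is uniform and the learner sees $n$ copies of $(j,v,j',v',W)$. It outputs $\tau\in[-1,1]^d$ and loses
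$$\tfrac\theta2\big(1-\langle\sigma,\tau\rangle/d\big).\tag{5}$$
In the $\pm$ version, $\langle\sigma,\tau\rangle$ is replaced by its absolute value.

**Lemma 3.** *$\mathfrak M_n$ and $\mathfrak M_n^\pm$ are at least the corresponding Bayes losses in the reduced experiment. If $\gamma=0$, this remains true for learners with arbitrary outputs.*

*Proof.* Spread mass $Q_\sigma(j,v)$ uniformly over the interval $(j,v)$. Cut this interval into $N$ equal pieces, and identify each piece with $[0,1)$. On piece $l$ put
$$f(x)=q_{j,v}\big((x+\xi_{j,v,l})\bmod1\big),$$
where $q_{j,v}$ is the quantile function of $U$ given $(j,v)$ under $Q_\sigma$, and the shifts $\xi$ are independent and uniform.

For every $\xi$, the triple $(j,v,f(x))$ has law $Q_\sigma$. The distribution therefore lies in $\mathcal P(\nu)$, and the excess risk of $h_\tau$ is (5).

Now average over $\xi$. With probability at least $1-2n^2/N$, the $2n$ points lie in distinct pieces. Given such points, their $f$-values are independent with laws $Q_\sigma(\cdot\mid j,v)$. The data can thus be simulated from the reduced data, up to total variation $2n^2/N$, by adding uniform positions. Let $N\to\infty$.

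For an arbitrary output $h$, let $\bar h_{j,v}$ be its average on the interval $(j,v)$. Given $\sigma$ and the data, the shifts of unvisited pieces remain independent and uniform. Each piece has mass at most $1/N$. So the correlation $\mathbb E_x[f(x)h(x)]$ is within $O(n/N+N^{-1/2})$, in mean, of
$$\sum_{j,v}\bar h_{j,v}\,\frac{\gamma+\sigma_jv\theta}{2d}.$$
For $\gamma=0$ this equals $\theta\langle\sigma,\tau\rangle/d$, with $\tau_j=(\bar h_{j,+1}-\bar h_{j,-1})/2$. ∎

Let $Q_0$ correspond to $a=0$. The density of one reduced observation relative to its law under $Q_0$ is
$$L_\sigma=1+(\sigma_jv+\sigma_{j'}v')\,b_1(W)+\sigma_j\sigma_{j'}vv'\,b_2(W),\tag{6}$$
where $b_1=\mathbb E[a(U)\mid W]$ and $b_2=\mathbb E[a(U)a(U')\mid W]$. Under $Q_0$, the signs $v,v'$ are uniform and independent of each other and of $(j,j',W)$.

## Appendix B. Proof of Theorem 1

We first show that
$$2\|b_1\|_2^2+\|b_2\|_2^2\le\frac d{8n}\quad\Longrightarrow\quad\mathfrak M_n^\pm\ge\frac\theta7.\tag{7}$$
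By (6), the sum on the left equals $\mathbb E_0(L_\sigma-1)^2$. The Kullback–Leibler divergence of the reduced sample from its law under $Q_0$ is therefore at most $d/8$.

Put $Y=|\langle\sigma,\tau\rangle|/d$. Under $Q_0$ the output is independent of $\sigma$, so $\mathbb E_0e^{tY}\le2e^{t^2/(2d)}$. The Donsker–Varadhan inequality gives
$$t\,\mathbb EY\le d/8+\ln2+t^2/(2d).$$
Since $\ln2\le d/8$, the choice $t=d/\sqrt2$ yields $\mathbb EY\le1/\sqrt2$. Lemma 3 and $(1-1/\sqrt2)/2>1/7$ prove (7).

**(a)** Let $\rho$ be one eighth of the minimum in the statement, and take $a=\rho\operatorname{sign}$. Then $\theta=\rho\,\mathbb E|U|$ and $\|b_2\|_2\le\rho^2$.

Condition on $|U|$ and $|U'|$, and let $\beta,\beta'$ be the conditional means of the two signs. If both magnitudes are positive and $|\beta\beta'|<1$, the conditional second moment of $\mathbb E[\operatorname{sign}U\mid|U|,|U'|,Z]$ is
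$$\sum_\pm\frac{(\beta\pm\beta')^2}{2(1\pm\beta\beta')}=\frac{\beta^2+\beta'^2-2\beta^2\beta'^2}{1-\beta^2\beta'^2}\le\beta^2+\beta'^2.$$
The final bound is immediate in the remaining cases. By Jensen's inequality, $\|b_1\|_2^2\le2\rho^2\alpha^2$. Since $4\rho^2\alpha^2+\rho^4\le d/(8n)$, (7) applies.

**(b)** Assume $\lambda_k>0$, and let $H$ be the moment matrix. Inverting $H$ gives a polynomial $a_0$ of degree at most $k$ with
$$\mathbb E[a_0(U)U^l]=\mathbf 1\{l=1\}\quad(0\le l\le k),\qquad \sup_{[-1,1]}|a_0|\le\sqrt{k+1}/\lambda_k.$$
The probability of $W=i$ given $Z=z$ is a polynomial $p_i(z)=\sum_{l\le k}p_{il}z^l$. Hence $\mathbb E[a_0(U);W=i]=p_{i1}\gamma$.

The moment matrix of $Z$ is a principal submatrix of $H\otimes H$, so its least eigenvalue is at least $\lambda_k^2$. Since $0\le p_i\le1$ on $[-1,1]$,
$$\mathbb P(W=i)\ge\mathbb Ep_i(Z)^2\ge\lambda_k^2\,p_{i1}^2.$$
It follows that $\|\mathbb E[a_0(U)\mid W]\|_2^2\le(k+1)\gamma^2/\lambda_k^2$.

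Let $\rho$ again be one eighth of the stated minimum, and take $a=\rho\lambda_ka_0/\sqrt{k+1}$. Then $\theta=\rho\lambda_k/\sqrt{k+1}$, $\|b_1\|_2\le\rho|\gamma|$ and $\|b_2\|_2\le\rho^2$. Apply (7). ∎

## Appendix C. Proofs of Lemma 2 and Theorem 2

*Lemma 2.* On the circle, $|A_\Psi/\Psi|=1/G(\Psi)$ and $|\psi_w|\le1$. This gives the first bound. The mean value property gives $\operatorname{av}_r[\psi_w(u)A_\Psi(w)]=u$. Together with (1), this yields
$$K\varphi_\Psi(u)-u=\operatorname{Re}\operatorname{av}_r\Big[\psi_w(u)\frac{A_\Psi}{\Psi}(F-\Psi)\Big],$$
which gives the second bound. ∎

*Theorem 2(a).* Take any distribution in $\mathcal P(\nu)$ and flip its labels. The result lies in $\mathcal P(\nu)$ and generates Sconf data with the same law. The risk of the original Bayes classifier changes from $(1-\mathbb E|U|)/2$ to $(1+\mathbb E|U|)/2$.

*Theorem 2(b).* Suppose $F\equiv0$. Then $\mathbb E[\operatorname{sign}(U)|U|^t]=0$ for $t=1,2,\dots$. All moments of the signed measure $u\,(\nu(du)-\nu(-du))$ on $[0,1]$ then vanish, so $\nu$ is symmetric by Weierstrass's theorem.

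For asymmetric $\nu$, therefore, $F$ has countably many zeros. On every circle avoiding them, $\Gamma_r>0$ and Lemma 2 applies with $\Psi=F$. Letting $r\uparrow1$ gives $V\le\Gamma^{-2}$.

Finally, $\ln|F|$ is subharmonic and nonpositive, and the Poisson kernel at $w$ is at least $(r-|w|)/(r+|w|)$. Thus
$$\ln|F(w)|\le\frac{r-|w|}{r+|w|}\ln\Gamma_r,$$
which is (3). For the last claim, take $w=0$ and $w=1/2$, and let $r\uparrow1$. ∎

## Appendix D. Proof of Theorem 3

Let $R_\varphi=\mathbb E\hat R_\varphi$. Lemma 1 gives $|R_\varphi-R|\le C_\ell\eta/2$. Since $\hat g_\varphi$ minimizes $\hat R_\varphi$,
$$\mathbb ER(\hat g_\varphi)-R(g^*)\le C_\ell\eta+\mathbb E\sup_g\big(R_\varphi(g)-\hat R_\varphi(g)\big).$$
Write $\hat R_\varphi$ as the mean of two averages, one over the $x_i$ and one over the $x_i'$. Each has i.i.d. terms, and the two have the same law.

**(a)** Each term is Lipschitz in $g(x_i)$ with constant $L_\ell\max\{1,|\varphi(z_i)|\}\le BL_\ell$. By the contraction inequality [14], composing each coordinate with its own $L$-Lipschitz function multiplies a Rademacher average by at most $L$. Symmetrization then bounds the expected supremum by $2BL_\ell\mathfrak R_n(\mathcal G)$.

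**(b)** Each term equals $(1-\varphi(z_i)h(x_i))/2$. The functions $\varphi(z)h(x)$ form a VC-subgraph class of dimension $O(d)$ with envelope $|\varphi|$. For such a class, the expected uniform deviation is at most $C\|\varphi\|_2\sqrt{d/n}$ [15, Theorems 2.6.7 and 2.14.1]. ∎

## Appendix E. Proof of Theorem 4

We begin with a minimum modulus estimate.

**Lemma 4.** *There is a universal $C_0$ such that $\min_{|w|=r}|F(w)|\ge\kappa^{C_0}$ for some $r\in[2/3,3/4]$.*

*Proof.* Factor $F=\mathcal BO$, where $\mathcal B$ is the Blaschke product of the zeros $w_i$, and $O$ is zero-free with $|O|\le1$. Choose $|w_*|\le1/2$ with $|F(w_*)|=\kappa$. Both factors have modulus at least $\kappa$ at $w_*$.

Harnack's inequality for $-\ln|O|$, applied twice, gives $-\ln|O(w)|\le21\ln(1/\kappa)$ for $|w|\le3/4$.

Put $\varrho_i(w)=|w-w_i|/|1-\bar w_iw|$ and $t_i=1-|w_i|^2$. We use the identity
$$|1-\bar w_iw|^2=|w-w_i|^2+(1-|w|^2)\,t_i.$$
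At $w_*$ it gives $-\ln\varrho_i\ge(1-\varrho_i^2)/2\ge t_i/6$. Hence $\sum_it_i\le6\ln(1/\kappa)$. On $|w|=r$ it gives
$$-\ln\varrho_i(w)\le\tfrac12\ln\Big(1+\frac{t_i}{(r-|w_i|)^2}\Big).$$
The mean of the right side over $r\in[2/3,3/4]$ is at most $Ct_i$. For $|w_i|\ge7/8$, this follows from $\ln(1+x)\le x$. For $|w_i|<7/8$, the mean is bounded by a constant and $t_i\ge15/64$.

Summing over $i$, we find a radius $r$ with $-\ln|\mathcal B|\le C\ln(1/\kappa)$ on the entire circle. ∎

We now prove the theorem. The bound on $\Gamma_{2/3}$ follows from (3). Put
$$m=\kappa^{C_0},\qquad \Delta=\max_{|w|\le3/4}|\hat T(w)-F(w)^2|.$$

*Concentration.* Cauchy's formula gives $\Delta\le7\operatorname{av}_{7/8}|\hat T-F^2|$, so $\mathbb E\Delta\le7/\sqrt n$ by (1). Changing one confidence changes $\Delta$ by at most $2/n$. McDiarmid's inequality then gives $\mathbb P(\Delta>y)\le Ce^{-ny^2/8}$ for all $y>0$. Hence the event
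$$E=\{\Delta\le m^2|F(w_0)|/6\}$$
fails with probability at most $C\exp(-nm^4F(w_0)^2/288)$. When it fails, the excess risk is at most $C_\ell$.

*The square root.* Assume $E$. By Lemma 4, the chosen circle has $|\hat T|\ge m^2-\Delta$. On it, therefore,
$$|F|^2\ge m^2-2\Delta\ge\tfrac23m^2,\qquad |\hat T/F^2-1|\le\tfrac14.$$
The continuous square roots of $\hat T$ are $\pm\tilde F$, where $\tilde F=F\sqrt{\hat T/F^2}$ with the principal branch. Since $|\tilde F+F|\ge|F|$,
$$|\tilde F-F|\le\frac\Delta{|F|}\le\sqrt{\frac32}\,\frac\Delta m,\qquad |\tilde F|\ge\frac{\sqrt3}2|F|.$$

*The sign.* Cauchy's formula gives $\operatorname{av}_r[F(w)\,w/(w-w_0)]=F(w_0)$, and $|w/(w-w_0)|\le4$ on the circle. Replacing $F$ by $\tilde F$ changes this average by at most $4\sqrt{3/2}\,\Delta/m<|F(w_0)|$. Step 3 therefore selects $\hat F=\tilde F$.

*The risk.* We have $G(\hat F)\ge(\sqrt3/2)\Gamma_{2/3}$. By Lemma 2, conditionally on the first $n$ pairs, Theorem 3(a) applies with
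$$B=\frac2{\sqrt3\,\Gamma_{2/3}},\qquad \eta=\frac{\sqrt2\,\Delta}{m\,\Gamma_{2/3}}.$$
Taking expectations and using $\mathbb E\Delta\le7/\sqrt n$ completes the proof. ∎

## Appendix F. Proof of Theorem 5

**Lemma 5.** *For asymmetric $\nu$,*
$$\sqrt{V(\nu)}=\sup\Big\{\frac{\mathbb E[Ua(U)]}{\|\mathbb E[a(U)\mid Z]\|_2}:a\text{ bounded},\ \mathbb E[Ua(U)]>0\Big\}.$$

*Proof.* Call the supremum $S$. For an unbiased $\varphi$ we have $\mathbb E[Ua(U)]=\mathbb E[\varphi(Z)a(U)]$. Conditioning on $Z$ and applying Cauchy–Schwarz gives $S\le\sqrt V<\infty$.

It follows that $\mathbb E[a(U)\mid Z]\mapsto\mathbb E[Ua(U)]$ is a well-defined linear functional of norm $S$ on a subspace of $L^2(Z)$. Its Riesz representer $\varphi$ has norm $S$ and satisfies $\mathbb E[\varphi(Z)a(U)]=\mathbb E[Ua(U)]$ for all bounded $a$. So $\varphi$ is unbiased, and $\sqrt V\le S$. ∎

**Part (a).** Fix a bounded $a_0$ with $\theta_0=\mathbb E[Ua_0(U)]>0$, and put $b_0=\mathbb E[a_0(U)\mid Z]$. Apply Appendix A with $a=ta_0/\sqrt n$, for fixed $t>0$ and large $n$.

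Let $\sigma$ and $\sigma'$ differ only in coordinate $l$. By (6), uniformly in the observation,
$$\Lambda:=\ln\frac{L_\sigma}{L_{\sigma'}}=\frac{2t\sigma_l}{\sqrt n}\big(v\mathbf 1\{j=l\}+v'\mathbf 1\{j'=l\}\big)b_0(Z)+O(1/n).$$
Under either hypothesis, $n\mathbb E\Lambda^2\to D^2:=8t^2\|b_0\|_2^2/d$. Expanding $\mathbb E_\sigma e^{-\Lambda}=\mathbb E_{\sigma'}e^\Lambda=1$ gives $n\mathbb E\Lambda\to\pm D^2/2$.

By the central limit theorem, the sample log-likelihood ratio converges to $\mathcal N(\pm D^2/2,D^2)$. The least average error of a test between $\sigma$ and $\sigma'$ thus tends to $\Phi(-D/2)$.

The loss (5) is $\theta$ times the average over $l$ of $(1-\sigma_l\tau_l)/2$, which is the error probability of a randomized test. Lemma 3 now gives
$$\liminf_n\sqrt n\,\mathfrak M_n\ge t\theta_0\,\Phi\big(-t\|b_0\|_2\sqrt{2/d}\big).$$
The maximum over $t$ is $c_0\sqrt{d/2}\;\theta_0/\|b_0\|_2$. Apply Lemma 5.

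**Part (b).** For $l\in[d]$, put
$$Y_l=\tfrac12\varphi(Z)\big(v\mathbf 1\{j=l\}+v'\mathbf 1\{j'=l\}\big).$$
Its mean is $\theta_l=\mathbb E[Uv;j=l]$. Let $\varsigma_l^2$ be its variance. The minimizer sets $\hat\sigma_l$ to the sign of the sample mean of $Y_l$. Its expected excess risk is $\sum_l|\theta_l|\,\mathbb P(\hat\sigma_l\theta_l<0)$.

Take any sequence of distributions in $\mathcal P(\nu)$, indexed by $n$. Pass to a subsequence on which every $\varsigma_l$ converges and every $\sqrt n|\theta_l|$ has a limit $t_l\in[0,\infty]$. Chebyshev's inequality gives
$$\sqrt n|\theta_l|\,\mathbb P(\hat\sigma_l\theta_l<0)\le\min\Big\{\varsigma_l,\frac{\varsigma_l^2}{\sqrt n|\theta_l|}\Big\}.$$
This tends to zero if $t_l=\infty$ or $\varsigma_l\to0$. Otherwise Lindeberg's condition holds, because $|Y_l|\le|\varphi(Z)|$ and the law of $Z$ is fixed. The left side then tends to $t_l\Phi(-t_l/\varsigma_l)\le c_0\varsigma_l$, with $\varsigma_l$ denoting its limit. Therefore
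$$\limsup_n\sqrt n\,\mathfrak E_n(\varphi)\le c_0\sup_{\mathcal P(\nu)}\sum_l\varsigma_l.$$

To bound the sum, note that
$$\varsigma_l^2\le\tfrac12\mathbb E[\varphi^2;j=l]+\tfrac12\mathbb E[\varphi^2;j=j'=l].$$
At most $\sqrt d$ indices have probability above $d^{-1/2}$. By Cauchy–Schwarz, they contribute at most $d^{1/4}\|\varphi\|_2$ to $\sum_l\varsigma_l$.

The event that $j=j'$ is one of the other indices has probability at most $d^{-1/2}$. Since $\varphi(Z)^2$ has a fixed integrable law, the variances of these indices sum to at most $\|\varphi\|_2^2/2+o(1)$ as $d\to\infty$, uniformly over $\mathcal P(\nu)$. Another use of Cauchy–Schwarz gives
$$\sum_l\varsigma_l\le(1+o(1))\sqrt{d/2}\,\|\varphi\|_2,$$
which is the upper endpoint.

For the lower endpoint, use the distributions of Appendix A with $a=t\operatorname{sign}/\sqrt n$. Then $\sqrt n|\theta_l|=t\,\mathbb E|U|/d$, and $\varsigma_l^2\to\|\varphi\|_2^2/(2d)$ by (6). Choose $t$ so that $t_l/\varsigma_l$ maximizes $x\Phi(-x)$. The limit computed above, summed over $l$, is $c_0\sqrt{d/2}\,\|\varphi\|_2$. ∎

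## Appendix G. Proof of Theorem 6

For the upper bound, apply Theorem 4 with $w_0=0$, $\kappa\ge1/8$ and $\mathfrak R_n\le C\sqrt{d/n}$. The expected excess risk is at most $C\sqrt{d/n}+Ce^{-c\gamma^2n}$.

For the first term of the lower bound, use the law of Example 1. It has $\mathbb EU^3=(1+3\gamma)/4$ and $\mathbb E|U|\ge1/2$. Since $\alpha\le1$, Theorem 1(a) gives
$$\varepsilon\ge\tfrac1{112}\min\{1,\sqrt{d/n}\}.$$
As $\varepsilon\le1/200$, this forces $n\ge d/(112\varepsilon)^2$.

For the second term, consider two distributions under which $x$ is uniform given $v$.

- Under $P$, the event $v=+1$ has probability $p=(1+2\gamma)/3$. We set $f=1$ there and $f=-1/2$ elsewhere.
- Under $P'$, this event has probability $p'=(1-2\gamma)/3$, and $f$ is replaced by $-f$.

Both have gap $\gamma$. Their third moments are $(1+3\gamma)/4$ and $-(1-3\gamma)/4$, so both belong to $\mathcal P_\gamma$. Their confidence functions coincide. The Kullback–Leibler divergence per pair is therefore at most
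$$\frac{2(p-p')^2}{p'(1-p')}\le21\gamma^2.$$
The Bayes classifiers are $v$ and $-v$, both in $\mathcal H_d$. For any classifier, the two excess risks sum to at least $p'+(1-p)/2\ge1/2$.

The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [16, Lemma 2.6], now shows that one of the two expected excess risks is at least $\frac18e^{-21\gamma^2n}$. Hence
$$n\ge\frac{\ln(1/(8\varepsilon))}{21\gamma^2}\ge\frac{\ln(1/\varepsilon)}{42\gamma^2}.\qquad∎$$

## References

1. Y. Cao, L. Feng, Y. Xu, B. An, G. Niu, M. Sugiyama. Learning from similarity-confidence data. arXiv:2102.06879, 2021.
2. H. Bao, G. Niu, M. Sugiyama. Classification from pairwise similarity and unlabeled data. ICML, 2018.
3. T. Shimada, H. Bao, I. Sato, M. Sugiyama. Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. arXiv:1904.11717, 2019.
4. H. Bao, T. Shimada, L. Xu, I. Sato, M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. AISTATS, 2022.
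5. C.-K. Chiang, M. Sugiyama. Unified risk analysis for weakly supervised learning. arXiv:2309.08216, 2023.
6. F. Futami, T. Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.
7. T. Tate, K. Sugiyama, M. Uchida. Learning from similarity-confidence and confidence-difference. arXiv:2508.05108, 2025.
8. D. Belomestny, A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. arXiv:1709.00629, 2017.
9. J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.
10. A. van der Vaart. On differentiable functionals. *Annals of Statistics* 19, 1991.
11. A. Kontorovich, I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. arXiv:1606.08920, 2016.
12. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
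13. S. Ben-David, R. Urner. The sample complexity of agnostic learning under deterministic labels. COLT, 2014.
14. R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.
15. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
16. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
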